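\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Reed-Muller Codes for General Qubit and\\ Quantum Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum Reed-Muller (RM) codes are known to achieve the hashing bound of Pauli channels, where decoding is a classical problem. We determine their rate region, at constant rates and under optimal decoding, on every memoryless channel with a qubit input and a finite-dimensional output. The code is fixed, with no twirling, random syndrome or assistance. The entanglement fidelity tends to one if four single-letter inequalities hold strictly, and to zero if one of them is strictly reversed. In particular, quantum RM codes achieve every rate below the coherent information of the maximally mixed input. We prove the same dichotomy for quantum multiple access channels with one qubit per sender. There, achievability assumes that the channel does not begin with a nontrivial projective measurement, an assumption that cannot be dropped. Finally, when the two component rates are equal, almost every sitewise Clifford deformation of the code is reliable on all qubit channels whose coherent information exceeds its rate, with a decoder that knows the channel.
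\end{abstract}

\section{Introduction}

\subsection{Reed-Muller Codes}

The code $RM(r,m)$ consists of the truth tables, of length $n=2^m$, of the Boolean polynomials of degree at most $r$. These codes achieve capacity on erasure channels~\cite{KKM} and on all binary memoryless symmetric channels, for both bit error~\cite{RP} and block error~\cite{AS}. Other proofs appear in \cite{camellia,PR,Pf}. For channels without symmetry, the standard route is to use a random coset of the code~\cite{PKCR}. For symmetric channels with a classical input and a quantum output, vanishing bit error is proved in~\cite{MP}.

\subsection{Contributions -- Executive Summary}

Abdelhadi, Sandon, Abbe and Urbanke~\cite{ASAU} found the rate region of two RM codes on a classical multiple access channel (MAC) with correlated additive noise, which they call a Q-MAC. They deduced that one quantum RM code is reliable on a whole region of Pauli channels. Their work does not treat noise outside the Pauli model, such as amplitude damping. It also leaves open whether a decoder that exploits degeneracy can go beyond their region, and whether the penalty caused by the overlap of the two RM codes can be removed, without time sharing, while keeping a CSS code.

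We settle these three questions for optimal decoding at constant rates. Theorem~\ref{thm:info} gives the limiting coherent information of quantum RM codes on any finite-dimensional memoryless channel. Theorems~\ref{thm:nec} and~\ref{thm:ach} give the rate region up to its boundary. With one sender no assumption on the noise is needed (Corollary~\ref{cor}). With several senders, achievability needs the condition of Definition~\ref{def:pinch}. Theorem~\ref{thm:univ} removes the overlap penalty by a random sitewise change of basis, drawn once for all channels.

\subsection{Quantum Codes}

Fix a number $k$ of senders, each supplying one qubit at each of $n$ sites. We write $A$ for the $k$ qubits of a site and $\pi$ for their maximally mixed state. Pauli operators on $A$ are labelled by $G=\F_2^{2k}$ through $P_x=\bigotimes_a X^{x_{2a-1}}Z^{x_{2a}}$. Let $\bar\alpha$ be the other index belonging to the same qubit as $\alpha$. Orthogonal complements in $G$ and $G^n$ refer to the form $\langle x,y\rangle=\sum_\alpha x_\alpha y_{\bar\alpha}$.

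A subspace $C\subseteq G^n$ that contains $S=C^\perp$ defines a stabilizer code with $L=\dim C-kn$ logical qubits. The joint eigenspaces of the operators $P_g$, $g\in S$, are indexed by the syndrome $s$, and any of them can serve as the code space. Let $\tau_s$ be the maximally mixed state on that space.

\subsection{Quantum Channels}

Let $\N$ be a channel from $A$ to a finite-dimensional system $B$, with complementary channel $\N^c$ from $A$ to the environment $E$. We purify $\tau_s$ by a reference $M$ and apply $\N^{\otimes n}$. The entanglement fidelity $F_s$ is the largest squared overlap with that purification which a decoding channel on $B^n$ can achieve. The coherent information of the code is $H(B^n)-H(E^n)$.

Random codes achieve every rate below $I_c=H(\N(\pi))-H(\N^c(\pi))$, which is the hashing bound when $\N$ is a Pauli channel; see~\cite{HHWY}, and \cite{YHD} for several senders. Polar codes designed for the channel also reach $I_c$, in general with entanglement assistance~\cite{WR}. Codes that work on a whole family of channels are known from random constructions~\cite{BBN,RGLEL}.

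\subsection{Quantum Codes based on RM Codes}

For $\bm r=(r_1,\dots,r_{2k})$, the quantum RM code~\cite{Steane} is given by
\[
C(\bm r,m)=\prod_\alpha RM(r_\alpha,m),\qquad S(\bm r,m)=\prod_\alpha RM(m-1-r_{\bar\alpha},m).
\]
It is a tensor product of $k$ CSS codes, one per sender. These codes achieve the capacity of the quantum erasure channel~\cite{KCP} and the hashing bound of Pauli channels~\cite{ASAU}. On those channels all syndromes are equivalent. On a general channel they need not be, since error amplitudes interfere, and a bound averaged over $s$ does not apply to the usual code $s=0$.

A sequence of parameters $(\bm r,m)$ with $m\to\infty$ is \emph{admissible} if the rate of $RM(r_\alpha,m)$ tends to some $R_\alpha\in(0,1)$ and $R_\alpha+R_{\bar\alpha}>1$ for all $\alpha$. All asymptotic statements concern admissible sequences. The quantum rate $L/n$ tends to $\kappa=\sum_\alpha R_\alpha-k$. By the central limit theorem, $R_\alpha$ is the Gaussian distribution function at $\lim(2r_\alpha-m)/\sqrt m$. So changing $\bm r$ and $m$ by at most $\eta\sqrt m$ changes the limiting rates by $O(\eta)$. A statement proved for all admissible sequences holds uniformly on any family whose rates converge uniformly, as one sees by selecting worst members.

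\section{Definitions}

\subsection{Connection between MAC decoding and general quantum channels}

Let $\omega$ be the Choi state of $\N$ on $Q=A'B$, obtained by sending half of a maximally entangled state on $A'A$.

\begin{definition}(Associated MAC)
The MAC associated with $\N$ maps $x\in G$ to the state $\omega_x=P_x\omega P_x^\dagger$, where $P_x$ acts on $A'$. For a subspace $W\subseteq G$, let $\omega^W=\E_{x\in W}\,\omega_x$ and
\[
J(W)=H(\omega^W)-H(\omega),\qquad R(W)=\int_0^1\dim(W\cap G_\xi)\,d\xi,
\]
where $G_\xi$ is spanned by the coordinate vectors $e_\alpha$ with $R_\alpha>\xi$. Define $R^\perp(W)$ in the same way from the rates $1-R_{\bar\alpha}$.
\end{definition}

This MAC is superdense coding through $\N$. For a qubit Pauli channel it is the Q-MAC of~\cite{ASAU}. For a uniform input $x$ we have $J(W)=I(x;Q\mid x+W)$, and $J(G)-J(W)$ is the mutual information of $A'$ and $B$ in the state $\omega^W$.

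Expanding in monomials shows that $\dim(C\cap W^n)/n\to R(W)$ and $\dim(S\cap W^n)/n\to R^\perp(W)$. Since $S\cap W^n=(C+(W^\perp)^n)^\perp$,
\begin{equation}\label{eq:dual}
R^\perp(W)=\dim W-R(G)+R(W^\perp).
\end{equation}
The integral formula and admissibility give
\begin{equation}\label{eq:strict}
R^\perp(W)<R(W)\ \text{ if }W\ne0,\qquad 0<R(W')-R(W)<\dim(W'/W)\ \text{ if }W\subsetneq W'.
\end{equation}

\begin{definition}(Unpinched channel)\label{def:pinch}
The channel $\N$ is unpinched if the only operators $N$ with $\N(N\rho)=\N(\rho N)$ for all $\rho$ are the scalars.
\end{definition}

The identity says that $N^T\otimes1$ commutes with $\omega$, so its solutions form a $*$-algebra. Thus $\N$ fails to be unpinched exactly when some nontrivial projective measurement can be performed on its input without changing the channel.

\begin{definition}(Leakage)
The leakage of the code space $s$ is
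\[
K_s=D\big(\rho_{ME^n}\,\big\|\,\rho_M\otimes\N^c(\pi)^{\otimes n}\big)=L+nH(\omega)-H(B^n).
\]
We write $K_s^T$ for the leakage when the sites in $T$ are noiseless, so that their environments are omitted. We write $\bar K(\bm r,m)=\E_sK_s$ for the average over uniform $s$.
\end{definition}

The two expressions agree because each site has marginal $\pi$ and $MB^nE^n$ is pure. Relative entropy is at least minus the logarithm of the squared fidelity, so Uhlmann's theorem gives the usual decoupling bound
\begin{equation}\label{eq:uhl}
F_s\ge2^{-K_s}.
\end{equation}
Let $O_i=ME_{-i}$, where $-i$ denotes the sites other than $i$. Restoring the environments in $T$ one at a time gives
\begin{equation}\label{eq:leak}
K_s^T\le K_s\le K_s^T+\sum_{i\in T}I(A_i;O_i)\le K_s^T+2k|T|,
\end{equation}
where $I(A_i;O_i)$ is evaluated before the channel acts at site $i$.

\begin{lemma}\label{lem:mac}
Let a uniform $\bm x\in C$ be sent over the associated MAC, with output $\bm Q$. Then $\bar K=H(\bm x|\bm Q)$ and $\E_sI(A_i;O_i)=H(x_i|Q_{-i})$.
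\end{lemma}

\begin{proof}
Conjugation by a random $P_{\bm x}$ kills exactly the Pauli operators outside $S$. The states $\tau_s$ are real, so the average output is $\E_s[\tau_s\otimes\N^{\otimes n}(\tau_s)]$. Hence $H(\bm Q)=kn+\E_sH(B^n)$. Together with $H(\bm x\bm Q)=\dim C+nH(\omega)$, this gives the first identity.

The formula for $H(\bm Q)$ also holds when the channel depends on the site. Apply it once with site $i$ noiseless and once with site $i$ discarded, and subtract. This gives $H(x_i|Q_{-i})=k+\E_sH(A_i|B_{-i})$, which equals $\E_sI(A_i;O_i)$ by purity.
\end{proof}

\subsection{Contributions -- Extended Version}

The argument has four stages.
\begin{itemize}
\item {\bf Bending and boosting:} We bound $\bar K$ by decoding the associated MAC. This follows the scheme of \cite{AS,ASAU}, with the average over all subspaces from~\cite{camellia} and an orthogonal decomposition like that of~\cite{MP}.
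\item {\bf From a random syndrome to every syndrome:} We cut the code into blocks by the iterated Plotkin construction. Given the earlier blocks, a typical block is in a shorter quantum RM code of the same rate whose syndrome is almost uniform. Making a sparse set of sites noiseless corrects the difference.
\item {\bf Maximum principle:} We interpolate between $\N$ and a Pauli channel. Convexity forces the upper bound on the leakage to be an equality, and the converse follows.
\item {\bf Removing the noiseless sites:} A strong data processing inequality bounds their benefit by a small multiple of the derivative of the leakage in an erasure probability. Integrating gives a vanishing error for the whole block.
\end{itemize}

\section{Main Results}

\subsection{Coherent information of quantum RM codes}

Put $\Gamma=\max_W[R(W)-J(W)]$ and $\Gamma^\perp=\max_W[R^\perp(W)-J(W)]$. The maxima run over all subspaces of $G$, including $0$.

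\begin{theorem}\label{thm:info}
For every channel $\N$ and every admissible sequence, uniformly in $s$,
\[
\frac{K_s}{n}\to\Gamma,\qquad \frac{H(B^n)-H(E^n)}{n}\to\kappa-\Gamma+\Gamma^\perp .
\]
\end{theorem}

We begin with an averaging inequality. Let $\phi=\bigotimes_{i\in\F_2^m}\phi_i$ be a product unit vector. Let $\Pi_T$ project onto $\phi_i^\perp$ at the sites of $T$ and onto $\phi_i$ elsewhere. Let $V\subseteq\F_2^m$ be a uniform linear subspace of codimension $j$, and let $f_V$ be an operator on the sites $V\setminus\{0\}$. Then $\Pi_Tf_V\phi=0$ unless $T\subseteq V\setminus\{0\}$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:avg}
\|\Pi_T\,\E_Vf_V\phi\|^2\le2^{-j\dim\operatorname{span}T}\;\E_V\|\Pi_Tf_V\phi\|^2 .
\end{equation}

\begin{lemma}\label{lem:weak}
For every channel, $\bar K\le n\Gamma+o(n)$.
\end{lemma}

\begin{proof}
Suppose that $H(\bm x|\bm Q)\ge n(\Gamma+2c)$ along a subsequence, with $c>0$. Let $\bm x^W=(x_i+W)_i$. Pass to a further subsequence on which $H(\bm x^W|\bm Q)/n$ converges for every $W$. The limit is zero for $W=G$. Fix a minimal $W$ with limit zero, and put $Q_i'=(Q_i,x_i^W)$. Then
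\[
H(\bm x|\bm Q')/n\ge R(W)-J(W)+2c-o(1).
\]
Let $j=\lfloor\log m\rfloor$ and $n'=2^{m-j}$. The restriction of $C$ to an affine subspace of codimension $j$ is $C(\bm r,m-j)$. By subadditivity, the same inequality therefore holds for this shorter code.

\emph{Bending.} For the shorter code, $H(\bm x|\bm Q')=n'(R(W)+H(\omega)+o(1))-H(\bm Q|\bm x^W)$. Strong subadditivity and transitivity then give, for large $m$,
\[
H(Q_0|x_0^W,Q'_{-0})\le H(\bm Q|\bm x^W)/n'\le H(\omega^W)-c .
\]
Since $H(Q_0|x_0^W)=H(\omega^W)$, we get $I(x_0;Q'_{-0}|x_0^W)\ge c$. Let $\sigma_{\bm x}$ be the state of $Q'_{-0}$ and put $\hat\sigma_v=\E[(-1)^{\langle v,x_0\rangle}\sigma_{\bm x}]$. Resampling $x_0$ within its coset of $W$ makes the conditional information zero. By Fourier inversion, it moves the joint state by at most $\sum_{v\notin W^\perp}\|\hat\sigma_v\|_1$ in trace norm. Conditional entropy is continuous in trace norm, uniformly in the dimension of the conditioning system~\cite{AF}. Hence, along a further subsequence, $a=\|\hat\sigma_v\|_1$ is bounded away from zero for a fixed $v\notin W^\perp$.

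\emph{Boosting.} Put $f=\operatorname{sgn}\hat\sigma_v$. Adding a codeword $\bm y$ acts on the output by a unitary conjugation. This multiplies $\hat\sigma_v$, and hence $f$, by $(-1)^{\langle v,y_0\rangle}$. So $\tr f\sigma_{\bm x}=(-1)^{\langle v,x_0\rangle}a$ for every codeword.

In the original code, let $f_V$ be a copy of $f$ on $V\setminus\{0\}$. Fix a codeword, and let $\phi$ purify its output site by site. Summing \eqref{eq:avg} over $T\ne\emptyset$ shows that the observable $\E_Vf_V$ has variance at most $2^{-j}$. Its sign therefore gives $\langle v,x_0\rangle$ with error at most $2^{-j}/a^2\to0$. By transitivity and Fano's inequality, $H(\bm x^{W\cap v^\perp}|\bm Q')=o(n)$. This contradicts the minimality of $W$.
\end{proof}

The next lemma passes to a fixed syndrome. Let $j=\lfloor m^{2/3}\rfloor$, $m'=m-j$ and $\delta=e^{-m^{0.3}}$. Call $b\in\F_2^j$ \emph{typical} if its weight $|b|$ is within $m^{0.49}$ of $j/2$. For typical $b$, the codes $C_b=C(\bm r-|b|,m')$ have the same limiting rates as $C$, uniformly in $b$.

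\begin{lemma}\label{lem:fixed}
For large $m$ there is a set $T$ of at most $\delta n$ sites such that, for every channel, every syndrome and every translate $T'$ of $T$,
\[
K_s^{T'}\le\sum_{b\ \mathrm{typical}}\bar K(\bm r-|b|,m').
\]
\end{lemma}

\begin{proof}
Write a site as $(b,z)\in\F_2^j\times\F_2^{m'}$, and order the blocks $b$ by nondecreasing weight. Expanding in the first $j$ variables, a codeword equals $\sum_{a\subseteq b}c_a(z)$ on block $b$, where the $c_a\in C_a$ are arbitrary. It vanishes on the blocks before $b$ exactly when $c_a=0$ for all $a$ before $b$. The restrictions of such codewords to block $b$ thus form $C_b$.

Let $b$ be typical. A set $U$ of sites has entropy $\dim(C|_U)-k|U|$ in the state $\tau_s$. So $H(A_b|A_{<b})=\dim C_b-k2^{m'}$, the number of logical qubits of $C_b$. Also, any element of $S$ supported on the blocks up to $b$ restricts on block $b$ to an element of $C_b^\perp$. The state of these blocks is a linear combination of the corresponding Pauli operators, so it has the form
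\begin{equation}\label{eq:sep}
\sum_{s'}p(s')\,\mu_{s'}\otimes\tau_{s'} .
\end{equation}
Here $s'$ runs over the syndromes of $C_b$, $p$ is a probability distribution, and the $\mu_{s'}$ are states of $A_{<b}$.

The marginal $\sum p(s')\tau_{s'}$ of block $b$ is the maximally mixed state on a code space of $C(\bm r,m')$. Choose a set $T_b$ of at most $\dim S(\bm r,m')$ sites of the block on which no nonzero element of $S(\bm r,m')$ vanishes. A uniform Pauli operator on $T_b$ makes this marginal maximally mixed, so it turns $p$ into the uniform distribution. It does not affect $K^{T_b}_{s'}$, because it acts on noiseless sites. Consequently
\begin{equation}\label{eq:unif}
\sum_{s'}p(s')K_{s'}^{T_b}=\E_{s'}K_{s'}^{T_b}\le\bar K(\bm r-|b|,m').
\end{equation}

Let $T$ consist of the sets $T_b$ and all the atypical blocks. By Hoeffding's inequality, the atypical blocks have density at most $2\exp(-2m^{0.98}/j)$. Each $T_b$ has density $\exp(-\Omega(m^{1/3}))$ in its block, because $r_\alpha-m'/2=j/2+O(\sqrt m)$. Hence $|T|\le\delta n$.

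Let $\tilde B_b$ be the output of block $b$ when $T$ is noiseless, and let $n_b$ be its number of noisy sites. The chain rule and data processing give
\[
K_s^T\le\sum_b\big[H(A_b|A_{<b})+n_bH(\omega)-H(\tilde B_b|A_{<b})\big].
\]
The atypical terms vanish. By \eqref{eq:sep} and the concavity of conditional entropy, a typical term is at most the left side of \eqref{eq:unif}. Translations permute the code spaces, so the bound also holds for translates of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Lemmas~\ref{lem:weak} and~\ref{lem:fixed} and inequality \eqref{eq:leak} give $K_s\le n\Gamma+o(n)$ for every channel.

For the lower bound, fix $W$ attaining $\Gamma$. Let $\mathcal M$ be the channel that applies a uniform Pauli operator from $W$. Consider the channel that applies $\N$ with probability $t$, applies $\mathcal M$ with probability $u$, and otherwise discards its input, telling the receiver which occurred. Let $K(t,u)$ be its leakage, for any sequence of syndromes. The upper bound for this channel reads
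\[
\limsup\frac{K(t,u)}n\le\max_{W'}\ell_{W'}(t,u),\qquad \ell_{W'}(t,u)=R(W')-tJ(W')-u\dim\frac{W+W'}{W}.
\]
Differentiating site by site gives
\[
\partial_tK=\sum_i\big[I(B_i;\tilde B_{-i})-J(G)\big]\le0,
\]
where $B_i$ is the output of $\N$ and $\tilde B_{-i}$ consists of the other outputs of the new channel. By data processing, this derivative is nondecreasing in $t$. The same statements hold for $u$, with $\mathcal M$ in place of $\N$. So $K/n$ is uniformly Lipschitz and convex in each variable separately. Let $\mathcal K$ be a uniform limit of $K/n$ along a subsequence. It suffices to show that $\mathcal K(1,0)=\ell_W(1,0)$.

We first prove that $\mathcal K\ge\ell_W$ when $u>\max_\alpha R_\alpha$. The leakage of the Pauli channel $\mathcal M$ does not depend on $s$, and its associated MAC reveals exactly $x+W$. So Lemma~\ref{lem:mac} gives $K(0,u)\ge K(0,1)=\dim(C\cap W^n)$.

Let $r=\max_\alpha r_\alpha$. A coordinate of $RM(r,m)$ is determined, with probability $1-o(1)$, by a random set of other coordinates whose density exceeds the limiting rate~\cite{KKM}. So with probability $1-o(1)$ there is a word of $RM(m-1-r,m)$ with support $\{i\}\cup U$, where $U$ consists of other sites at which $\mathcal M$ was applied. For every $v\in G$, the operator $P_v\otimes P_v^{\otimes U}$ then stabilizes the code up to sign. These operators commute, so $|U|$ is odd. The $P_v^{\otimes U}$ are thus the Pauli operators of a $k$-qubit subsystem $A'$ that is maximally entangled with $A_i$. The noise on $U$ acts on $A'$ as $\mathcal M$, so $A'B_i$ is in the state $\omega^W$, up to a Pauli operator on $A'$. Hence $I(B_i;\tilde B_{-i})\ge J(G)-J(W)-o(1)$. Integrating in $t$ gives $\mathcal K(t,u)\ge R(W)-tJ(W)=\ell_W(t,u)$.

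Let $\mathcal O$ be the set of points with $t,u>0$ and $t+u<1$ at which $\ell_W$ is strictly larger than every other $\ell_{W'}$. It is open and convex. By \eqref{eq:strict}, it contains all interior points near $(0,1)$. Its closure therefore contains $(1,0)$, where $W$ is a maximizer. On $\mathcal O$, the function $\mathcal K-\ell_W$ is nonpositive and separately convex, and it vanishes near $(0,1)$. If it vanishes at a point, convexity makes it vanish on a horizontal segment around that point, and then on a square. As $\mathcal O$ is connected, it vanishes throughout. Thus $K_s/n\to\Gamma$, or equivalently
\begin{equation}\label{eq:ent}
H(B^n)/n\to\kappa+H(\omega)-\Gamma=\min_W\big[R(G)-R(W)+H(\omega^W)-k\big].
\end{equation}

Finally, apply \eqref{eq:ent} to $\N^c$, with Choi state $\omega_c$. Given $W$, a Clifford change of basis splits $A'$ into three groups of $k_1,k_2,k_3$ qubits, with $W$ generated by all Pauli operators on the first group and the $Z$ operators on the second. Then $W^\perp$ is generated by the $Z$ operators on the second group and all Pauli operators on the third. Conditioned on a $Z$ measurement of the second group, the state of $A'BE$ is pure. Therefore $H(\omega_c^{W^\perp})-H(\omega^W)=k_3-k_1=k-\dim W$. With \eqref{eq:dual}, this gives $H(E^n)/n\to H(\omega)-\Gamma^\perp$.
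\end{proof}

\subsection{Necessary rate region}

\begin{theorem}\label{thm:nec}
For any channel and admissible sequence, if $R(W)>J(W)$ for some $W$, then $F_s\le\exp(-2^{\Omega(\sqrt m)})$ uniformly in $s$.
\end{theorem}

\begin{proof}
Here $\Gamma>0$, so \eqref{eq:strict} gives $\Gamma^\perp<\Gamma$. The quantum Fano inequality says that the coherent information is at least $L-1-2L(1-F_s)$. Theorem~\ref{thm:info} therefore bounds $F_s$ away from $1$, uniformly in $s$.

Let $j=\lfloor\eta\sqrt m\rfloor$ and $C'=C(\bm r-j,m-j)$. For small $\eta>0$ these codes are admissible and still satisfy the hypothesis. Their fidelities are thus at most $1-c$ for some $c>0$ and all syndromes. The indicator of a block has degree $j$, so $(C')^{2^j}\subseteq C$. Hence $\tau_s$ is a mixture of tensor products of $2^j$ maximally mixed code states of $C'$.

For a fixed decoder, entanglement fidelity is convex in the input state. The optimal fidelity of a code equals $2^{-H_{\min}(M|B^n)}/\dim M$, and this is multiplicative under tensor products~\cite{KRS}. It follows that $F_s\le(1-c)^{2^j}$.
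\end{proof}

\subsection{RM codes for quantum multiple access channels}

\begin{theorem}\label{thm:ach}
Let $\N$ be unpinched, and consider an admissible sequence with $R(W)<J(W)$ for every $W\ne0$. Then $F_s\ge1-\exp(-2^{m^{1/4}})$ for all large $m$ and every $s$.
\end{theorem}

By \eqref{eq:uhl}, we must improve $K_s=o(n)$ to a bound tending to zero. The first tool is a strong data processing inequality whose constant does not depend on the reference. Its proof uses the comparison of relative entropy with a quadratic form, as in~\cite{GR}.

\begin{lemma}\label{lem:sdpi}
If $\N$ is unpinched, there is a constant $c_\N$ such that, for every finite-dimensional state $\rho_{AO}$ with $\rho_A=\pi$ and every $\Lambda\ge1$,
\[
I(A;O)\le c_\N\Lambda^2\big(I(A;O)-I(E;O)+e^{-\Lambda}\big),
\]
where $E$ is obtained by applying $\N^c$ to $A$.
\end{lemma}

\begin{proof}
We use natural logarithms and put $d=2^k$. Restricting to supports, assume that $\rho_O$ and $\nu=\N^c(\pi)$ are invertible. For $\sigma>0$ with eigenvalues $\sigma_a$, and $0\le\theta\le1$, define
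\[
q_{\theta,\sigma}(\Delta)=\max_\Theta\big[2\operatorname{Re}\tr\Theta^\dagger\Delta-\theta\tr\sigma\Theta\Theta^\dagger-(1-\theta)\tr\sigma\Theta^\dagger\Theta\big]=\sum_{a,b}\frac{|\Delta_{ab}|^2}{\theta\sigma_a+(1-\theta)\sigma_b},
\]
and let $\gamma_\sigma=\int_0^1q_{\theta,\sigma}\,d\theta$. By the variational formula and the Kadison--Schwarz inequality, these forms do not increase under channels. Also, $\sigma\le\lambda\sigma'$ implies $\gamma_{\sigma'}\le\lambda\gamma_\sigma$. For states $\sigma$ and $\sigma+\Delta$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
D(\sigma+\Delta\|\sigma)=\int_0^1(1-u)\,\gamma_{\sigma+u\Delta}(\Delta)\,du .
\end{equation}

We claim that, for some $c>0$, all traceless $\Delta$ on $A$ and all $\theta\in[1/3,2/3]$ satisfy
\begin{equation}\label{eq:gap}
q_{\theta,\nu}(\N^c(\Delta))\le(1-c)\,q_{\theta,\pi}(\Delta).
\end{equation}
By compactness, it is enough to rule out equality of the two forms at some $\Delta\ne0$. Suppose they are equal. Let $\Theta$ be optimal on the left, let $\mathsf V:A\to BE$ be the Stinespring isometry, and put $N=\mathsf V^\dagger\Theta\mathsf V$. Then $N$ is the optimizer $d\Delta$ on the right, and both Kadison--Schwarz inequalities are tight. Tightness means $\Theta\mathsf V=\mathsf VN$ and $\mathsf V^\dagger\Theta=N\mathsf V^\dagger$. Since $\Theta$ acts on $E$, we get $\N(N\rho)=\N(\rho N)$ for all $\rho$. So $\Delta$ is scalar, hence zero, proving the claim.

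Now take $\sigma=\pi\otimes\rho_O$ and $\Delta=\rho_{AO}-\sigma=\sum_{a,b}\Delta_{ab}\otimes|a\rangle\langle b|$, in an eigenbasis of $\rho_O$ with eigenvalues $p_a$. The blocks $\Delta_{ab}$ are traceless. Put $\gamma=\gamma_\sigma(\Delta)$, and let $g\ge0$ be its decrease under $\N^c$. Substituting $\theta'=\theta p_a/(\theta p_a+(1-\theta)p_b)$ gives
\[
\gamma=\sum_{a,b}\int_0^1\frac{q_{\theta',\pi}(\Delta_{ab})}{(1-\theta')p_a+\theta'p_b}\,d\theta',\qquad q_{\theta',\pi}(\Delta_{ab})=d\|\Delta_{ab}\|_2^2 .
\]
The same formula with $q_{\theta',\nu}(\N^c(\Delta_{ab}))$ gives $\gamma-g$. Using \eqref{eq:gap}, we obtain
\[
g\ge\frac{cd}3\sum_{a,b}\frac{\|\Delta_{ab}\|_2^2}{\max(p_a,p_b)},\qquad
\gamma\le d\sum_{a,b}\frac{(1+|\ln(p_a/p_b)|)\,\|\Delta_{ab}\|_2^2}{\max(p_a,p_b)} .
\]
The general bound $\rho_{AO}\le d^2\sigma$ gives $\tr\Delta\sigma^{-1}\Delta\le d^2$, so $\sum\|\Delta_{ab}\|_2^2/\min(p_a,p_b)\le2d$. Separating the pairs with $|\ln(p_a/p_b)|>\Lambda$ yields
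\begin{equation}\label{eq:gamma}
\gamma\le c'\Lambda(g+e^{-\Lambda}),
\end{equation}
where $c'$ depends only on $\N$.

Since $(1-u)\sigma\le\sigma+u\Delta\le(1+ud^2)\sigma$, formula \eqref{eq:taylor} gives $I(A;O)\le\gamma$. The same bounds show that applying $\N^c$ lowers the integrand in \eqref{eq:taylor} by at least $\max(0,\,g-u(d^2+1)\gamma)$. Hence, if $\gamma>0$,
\[
I(A;O)-I(E;O)\ge\frac{g^2}{2(d^2+1)\gamma}.
\]
If $g\le e^{-\Lambda}$, the lemma follows from \eqref{eq:gamma}. Otherwise $g\ge\gamma/(2c'\Lambda)$, and it follows from the last display.
\end{proof}

We will apply the lemma along an erasure path. Let $K_s(t)$ be the leakage when each output is erased with probability $t$. At an erased site the environment effectively holds $A_i$ instead of $E_i$. Thus $K_s'(t)=\sum_i[I(A_i;O_i)-I(E_i;O_i)]\ge0$, where $O_i$ refers to the channel with erasures. Lemma~\ref{lem:sdpi} gives
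\begin{equation}\label{eq:der}
\sum_iI(A_i;O_i)\le c_\N\Lambda^2\big(K_s'(t)+ne^{-\Lambda}\big).
\end{equation}

The second tool is a strong bound for a random syndrome. It adapts the passage from bit error to block error in \cite{AS,PR} to quantum outputs.

\begin{lemma}\label{lem:strong}
Under the hypotheses of Theorem~\ref{thm:ach}, $\bar K\le\exp(-2^{m^{1/3}})$ for large $m$.
\end{lemma}

\begin{proof}
The receiver of the associated MAC sets each output aside with a small fixed probability $\zeta$ and substitutes a maximally mixed state. This simulates the MAC of the channel with Choi state $(1-\zeta)\omega+\zeta\,1/\dim Q$. That state has full rank, and the channel is still unpinched. Choose $\zeta,\eta>0$ so that the strict inequalities hold for this channel and the codes $C(\bm r,m_0)$, where $m_0=m-2\lfloor\eta\sqrt m\rfloor$. The first two steps concern the simulated channel.

\emph{Step 1: small bit error.} Fix $v\ne0$. For the code $C(\bm r,\mu)$, let $p_\mu$ be the least error probability in guessing $\langle v,x_0\rangle$ from $Q_{-0}$. For $\mu=m_0$ and a small fixed $t_0>0$, Lemma~\ref{lem:weak} gives $\E_sK_s(t_0)=o(2^{m_0})$. So $\E_sK_s'(t)=o(2^{m_0})$ for some $t\in[0,t_0]$. Apply \eqref{eq:der} with $\Lambda\to\infty$ slowly, and then Lemma~\ref{lem:mac} and transitivity. We get $H(x_0|Q_{-0})\to0$ with erasures, hence also without them. Since min-entropy is at most entropy, $p_{m_0}\to0$.

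\emph{Step 2: faster boosting.} We show that, for a constant $c_1$ and every integer $d\ge1$,
\begin{equation}\label{eq:rec}
p_{\mu+1}\le4\big(2^{-d}p_\mu+c_1^{D}p_\mu^{3/2}\big),\qquad D=2^d .
\end{equation}
Let $f=\operatorname{sgn}\hat\sigma_v$ be as in Lemma~\ref{lem:weak}, now formed from $Q_{-0}$. It is the optimal (Helstrom) observable. Put $g=(1-f)/2$, so $0\le g\le1$. Let $\phi$ purify the output of the zero codeword site by site, with purifying systems of dimension $\dim Q$. Then $\langle\phi,g\phi\rangle=p_\mu$.

Let $\lambda>0$ be the least eigenvalue of the Choi state. By full rank, $\Pi_Tg\phi=h_T\phi$ for a unique operator $h_T$ on the purifying systems of $T$. It satisfies $\|h_T\|\le\lambda^{-|T|/2}a_T$, where $a_T=\|h_T\phi\|$. By uniqueness, the partial expectation of $h_T$ at any site of $T$ is zero. Hence $\Pi_Uh_{T'}^\dagger h_T\phi=0$ unless $T\triangle T'\subseteq U\subseteq T\cup T'$.

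Put $h=\sum_{|T|\le D}h_T$ and $b_U^2=\sum_{T\supseteq U,\,|T|\le D}a_T^2$. Applying Cauchy--Schwarz over the common set $T\setminus U=T'\setminus U$ gives
\[
\|\Pi_Uh^\dagger h\phi\|\le\lambda^{-D/2}\sum_{U_1\cup U_2=U}b_{U_1}b_{U_2}.
\]
There are at most $9^D$ nonzero terms, and $\sum_Ub_U^2\le2^D\|h\phi\|^2$. Squaring and summing over $U$ gives $\|h^\dagger h\phi\|\le c_1^D\|h\phi\|^2$ with $c_1=6\lambda^{-1/2}$. Since $h$ commutes with $g$,
\[
\|h\phi\|^4=|\langle h\phi,g\phi\rangle|^2\le p_\mu\langle h\phi,gh\phi\rangle=p_\mu\langle g\phi,h^\dagger h\phi\rangle\le c_1^Dp_\mu^{3/2}\|h\phi\|^2 .
\]
Now place copies $g_V$ on the hyperplanes $V$ of $\F_2^{\mu+1}$. A set of more than $D$ points spans at least $d$ dimensions, so \eqref{eq:avg} gives $\|\E_Vg_V\phi\|^2\le c_1^Dp_\mu^{3/2}+2^{-d}p_\mu$. The sign of $\E_Vf_V$ errs with probability at most four times this, and by symmetry the same is true for every codeword. This proves \eqref{eq:rec}.

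Take $d=4$ for the first $\lfloor\eta\sqrt m\rfloor$ steps after $m_0$. Each step at least halves the error. Take $d=\lfloor\frac14\log m\rfloor$ for the remaining steps. Each of these multiplies the error by at most $m^{-1/5}$. Hence $p_m\le\epsilon^2$ for every $v\ne0$, where $\epsilon=2^{-c\sqrt m\log m}$ and $c>0$.

\emph{Step 3: small block error.} Apply the pretty good measurement for $\bm x$ to the simulated outputs, obtaining $\hat{\bm x}\in C$. Its coarse-graining to a bit $\langle v,x_i\rangle$ is the pretty good measurement for that bit. The success probability of that measurement is at least the square of the optimal one~\cite{BK}. By Markov's inequality, $\hat{\bm x}$ differs from $\bm x$ in at most $\epsilon n$ sites with probability $1-o(1)$.

The states $\omega_x$ are distinct, since $J(W)>0$ for $W\ne0$. An informationally complete measurement of the outputs that were set aside thus gives a classical memoryless channel, with erasures, whose pairwise Bhattacharyya coefficients are at most some $\beta<1$. Output the codeword within distance $\epsilon n$ of $\hat{\bm x}$ that is most likely for this classical channel. By a union bound, the error probability is at most
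\begin{equation}\label{eq:union}
o(1)+\sum_{\bm y\in C,\ 0<|\bm y|\le2\epsilon n}\beta^{|\bm y|}.
\end{equation}

We count these codewords by the method of \cite{KLP,ASW}. Let $y\in RM(r_\alpha,m)$ have weight at most $w\le2\epsilon n$, and put $\ell=\lfloor\log(n/8w)\rfloor$. For a uniform subspace $V$ of dimension $\ell$, the sum $\sum_{z\in V}y(i+z)$ equals $y(i)$ with probability at least $7/8$. So $y$ is the pointwise majority of $O(m)$ such sums. Each sum is a polynomial of degree at most $r_\alpha-\ell$ on $\F_2^m/V$. Since $\ell=\Omega(\sqrt m\log m)$, the logarithm of the number of such $y$ is at most
\[
O\big(m^3+m\dim RM(r_\alpha-\ell,m-\ell)\big)\le O(m^3)+O(mw)\,e^{-\Omega(\log^2m)} .
\]
Nonzero codewords have weight at least $2^{m/3}$. Thus $C$ has $2^{o(w)}$ words of weight $w$, uniformly in the range of \eqref{eq:union}, and \eqref{eq:union} tends to zero.

\emph{Step 4: amplification.} Let $j=\lfloor m^{0.4}\rfloor$. Step 3 gives a decoder for $C(\bm r,m-j)$ with error at most $1/4$. After a random shift by a codeword, this bound holds for every codeword. Reveal the polynomial coefficients of $\bm x$ in order of decreasing degree. For a given monomial, choose $j$ variables that do not occur in it. Fixing them in all possible ways gives $2^j$ disjoint blocks. In each block, the coefficient of that monomial is the desired one plus a sum of coefficients already revealed. Decoding the blocks separately and taking a majority has error at most $e^{-2^j/8}$. The chain rule and Fano's inequality give $H(\bm x|\bm Q)\le2kn\,h_b(e^{-2^j/8})$, where $h_b$ is the binary entropy. Lemma~\ref{lem:mac} completes the proof.
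\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Choose $t_0>0$ so that the channel with erasure probability $t_0$ still satisfies the strict inequalities. It is also unpinched. By Lemmas~\ref{lem:fixed} and~\ref{lem:strong} and monotonicity in $t$, we have $K_s^{T'}(t)\le\varepsilon:=\exp(-2^{m^{0.3}})$ for large $m$, all $t\le t_0$, all $s$ and all translates $T'$.

Average \eqref{eq:leak} over the translates. Each site lies in at most a fraction $\delta$ of them. Using \eqref{eq:der} with $\Lambda=\delta^{-1/3}$, we find for large $m$ that
\[
K_s(t)\le\varepsilon+\delta\sum_iI(A_i;O_i)\le\varepsilon'+\frac{c_\N}{\Lambda}K_s'(t),\qquad\varepsilon'=\varepsilon+ne^{-\Lambda}.
\]
So $(K_s(t)-\varepsilon')e^{-\Lambda t/c_\N}$ is nondecreasing on $[0,t_0]$. As $K_s(t_0)\le2kn$, it follows that
\[
K_s(0)\le\varepsilon'+2kn\,e^{-\Lambda t_0/c_\N}\le\exp(-2^{m^{1/4}})
\]
for large $m$, because $\Lambda=\exp(m^{0.3}/3)$. Now apply \eqref{eq:uhl}.
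\end{proof}

\begin{remark}
For $k\ge2$, the assumption that $\N$ is unpinched cannot be dropped. Let $\N$ swap the qubits of two senders with probability $1/2$. The environment holds the result of measuring the swap. This classical bit has entropy $h_b(1/4)<0.82$, and its mutual information with any one Pauli observable is at most $h_b(1/4)-1/2$. The duality used in Theorem~\ref{thm:info} gives $J(W)=\dim W-I(A';E)_{\omega_c^{W^\perp}}\ge0.59\dim W$. So all the inequalities hold if every $R_\alpha=0.55$. But if the senders use the same code space, exchanging their messages leaves the output unchanged, and $F_s\le1/2+o(1)$.
\end{remark}

\subsection{Qubit channels}

Let $k=1$ and $I=J(G)=1+I_c$. For $P\in\{X,Y,Z\}$, let $\chi_P$ be the Holevo information at the output when the two eigenstates of $P$ are sent with equal probability.

\begin{corollary}\label{cor}
Let $\N$ be any channel with a qubit input and a finite-dimensional output. Along an admissible sequence, $F_s\to1$ uniformly in $s$ if the following hold:
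\begin{enumerate}
\item $R_1+R_2<I$.
\item $R_1<I-\chi_X$.
\item $R_2<I-\chi_Z$.
\item $\min(R_1,R_2)<I-\chi_Y$.
\end{enumerate}
If one of them is strictly reversed, then $F_s\to0$ uniformly in $s$. Every rate $0<\kappa<I_c$ is achieved by a sequence of quantum RM codes.
\end{corollary}

\begin{proof}
The four conditions are $R(W)<J(W)$ for $W=G$ and for the lines spanned by $X$, $Z$ and $Y$. A qubit channel that begins with a nontrivial projective measurement is entanglement breaking, so it has $I\le1$. The first condition therefore implies that $\N$ is unpinched, and Theorems~\ref{thm:nec} and~\ref{thm:ach} apply.

Each $\chi_P$ is the information that the associated MAC carries about one linear bit of its input. Any two of these bits are independent, so $\chi_P+\chi_{P'}\le I$ for $P\ne P'$. Put $\epsilon=(I_c-\kappa)/2$, $R_1=\chi_Z-\epsilon$ and $R_2=I-\chi_Z-\epsilon$. These rates are less than $1$, sum to $1+\kappa$, and satisfy all four conditions.
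\end{proof}

For a Pauli channel these are the conditions of~\cite{ASAU}. Their region is thus exact for the quantum code as well, up to its boundary, and degenerate decoding does not enlarge it.

As a non-Pauli example, take amplitude damping with parameter $\gamma\le1/2$, and let $R_1=R_2=(1+\kappa)/2$. Here $I_c=h_b(\frac{1-\gamma}2)-h_b(\frac\gamma2)$. Symmetry gives $\chi_X=\chi_Y\le I/2$, and $2\chi_Z=2h_b(\frac{1-\gamma}2)-h_b(\gamma)\le I$. The first condition then implies the others, so the threshold of the code is exactly the solution of $h_b(\frac{1-\gamma}2)-h_b(\frac\gamma2)=\kappa$.

\section{Discussion}

\subsection{Variants of RM codes with augmented rate regions}

The fourth condition comes from the overlap of the two RM codes. Several remedies are suggested in~\cite{ASAU}, with the warning that all but time sharing are likely to break the CSS condition. Theorem~\ref{thm:ach} with three senders gives a remedy that preserves it. If the CSS form is not required, a Clifford deformation, of the kind studied for surface codes in~\cite{DKJFG}, removes the second and third conditions too.

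\begin{theorem}\label{thm:univ}
Fix an admissible sequence with $k=1$, with one code space for each large $m$.
\begin{enumerate}
\item[(a)] Take three copies of the code. At each site, apply $|z\rangle\mapsto|gz\rangle$ to the three qubits, with an independent uniform $g\in GL_3(\F_2)$. This gives CSS codes of limiting rate $\kappa$. With probability one, their fidelity tends to $1$ on every qubit channel satisfying the first three conditions of Corollary~\ref{cor}.
\item[(b)] Suppose $R_1=R_2$. At each site, apply an independent uniform power of the Clifford gate that permutes $X,Y,Z$ cyclically. With probability one, the fidelity of the resulting codes tends to $1$ on every qubit channel with $I_c>\kappa$.
\end{enumerate}
In both parts the decoder may depend on the channel.
\end{theorem}

\begin{proof}
First fix $\N$. Let $\tilde\N$ apply the random gate, then $\N^{\otimes3}$ in (a) or $\N$ in (b), and report the gate to the receiver. The fidelity of the RM code on $\tilde\N$ is the expected fidelity of the deformed code on $\N$. Since $I>1$, the channel $\N$ is unpinched. Equivalently, the operators $\tr_B[\omega(1\otimes\Theta)]$ generate the full matrix algebra. Hence $\N^{\otimes3}$ and $\tilde\N$ are unpinched too.

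The function $R$ is supermodular on the lattice of subspaces, by its definition. The function $\tilde J$ of $\tilde\N$ is submodular, by strong subadditivity and the formula $\tilde J(W)=\dim W-H(x|Q)+H(x+W|Q)$. So the maximizers of $R-\tilde J$ are closed under sums. Both functions are invariant under the group of gates, so the largest maximizer is an invariant subspace.

In (b), the only nonzero invariant subspace is $G$. In (a), the group acts on the $X$ labels by $g$ and on the $Z$ labels by $g^{-T}$. These two representations are irreducible. They are not isomorphic, since an element with characteristic polynomial $z^3+z+1$ in one has $z^3+z^2+1$ in the other. The nonzero invariant subspaces are therefore the $X$ part, the $Z$ part and $G$. On an invariant subspace the gates do not affect $\tilde J$, and the hypotheses give $R-\tilde J<0$ on each nonzero one. The largest maximizer is thus $0$, and Theorem~\ref{thm:ach} applies to $\tilde\N$. The expected infidelities are summable in $m$. Almost surely, then, the conclusion holds for all channels in a fixed countable dense set that satisfy the hypotheses.

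Now let $\N$ be any channel satisfying the hypotheses. It is injective as a linear map. Otherwise it would annihilate a Bloch direction and be unchanged by the reflection in that direction. That reflection is a transposition, so $\omega$ would have positive partial transpose, which forces $I_c\le0$. Let $\mathcal L$ be a Hermiticity-preserving left inverse of $\N$, and let $\mathcal D$ be a depolarizing channel on $B$ with a small positive parameter. Choose $\N'$ in the dense set close to $\mathcal D\N$, and still satisfying the hypotheses. The map
\[
\mathcal D+(\N'-\mathcal D\N)\mathcal L
\]
preserves the trace. It is completely positive when $\N'$ is close enough, because $\mathcal D$ has a Choi state of full rank. Applied after $\N$, it gives $\N'$. So any code that is reliable on $\N'$ is reliable on $\N$.
\end{proof}

\subsection{Limitations}

The decoders used here are not known to be efficient. We do not treat the boundary of the rate region or vanishing quantum rates. The benchmark $I_c$ is the coherent information of the maximally mixed input, which can be smaller than the quantum capacity. The codes of Theorems~\ref{thm:info}--\ref{thm:ach} are explicit, whereas the deformations in Theorem~\ref{thm:univ} are random, and we do not know an explicit choice for them.

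\end{document}
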